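# The Limit of Linear Safe Approximations in Robust Ad Delivery Planning

Claude

*Autonomous unpublished manuscript*

Consider a publisher that divides an uncertain supply of impressions among advertisers with budgets. Shen, Li, Chen, and Pan (2021) approximate their robust model of this problem by a linear program. We determine how far that step can be improved. If each supply deviates from its mean by at most a fraction $\zeta<1$, the worst-case ratio of their linear program to the robust optimum is exactly

$$\rho(\zeta)=\frac{2\sqrt{1-\zeta}}{1+\sqrt{1-\zeta}}.$$

Our main result is an unconditional lower bound for all safe linear programs in which the advertisers' budgets enter linearly. Improving on $\rho(\zeta)$ by any fixed amount requires $\exp(\Gamma^{\Omega(1)})$ inequalities, where $\Gamma$ is the uncertainty budget. If a smaller program is at least as tight as theirs, the loss also occurs in the true worst-case revenue of the plan it returns. In contrast, a semidefinite program of polynomial size achieves a strictly better ratio. Their additive error bound is also asymptotically the best possible for small linear programs of this kind and, under the Small-Set Expansion Hypothesis, NP-hard to improve by a constant factor.

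*Key words*: display advertising, robust optimization, safe approximation, extended formulations, lower bounds

## 1. Introduction

A publisher of display ads commits to a delivery plan before it knows the day's traffic. An advertiser in the spot market stops paying once its budget is spent, so a surplus for one advertiser does not offset a shortfall for another. Protecting revenue against low traffic is therefore a combinatorial problem, and publishers rely on approximations.

### 1.1. The Current Guarantee

Shen et al. (2021) derive a robust model, ADP-1, from a chance-constrained program. In this model an adversary lowers the supply of up to $\Gamma$ viewer segments. They relax the adversary's problem and obtain a linear program, ADP-2. The program is *safe*: it never overstates the worst-case revenue of a plan. Their Proposition 8 bounds the gap between the two optimal values by the total value of the $\lceil\Gamma\rceil$ most valuable supply deviations.

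### 1.2. Questions Left Open

This guarantee leaves two questions. The first is what fraction of the revenue can be lost. The second is whether a better linear program would avoid the loss. One could add valid inequalities, use affine decision rules, or apply the Sherali–Adams hierarchy. A bad example for ADP-2 says nothing about these alternatives.

### 1.3. Our Method and Contributions

We answer both questions, with ADP-1 as the benchmark.

(1) We show that the worst-case ratio of ADP-2 is exactly $\rho(\zeta)$, for both its value and its plan (Theorem 1). At $\zeta=0.3$, the largest deviation in the synthetic tests of Shen et al., the ratio is about $0.911$.

(2) We prove that no safe linear program of size $\exp(\Gamma^{o(1)})$ that is linear in the budgets improves this ratio by a constant, or the additive bound by a constant factor (Theorem 2). For programs at least as tight as ADP-2, the same holds for the plans they return. The proof uses a rank bound that remains valid under the adversary's cardinality constraint.

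(3) We show that the barrier for the ratio is specific to linear programming. For every fixed $\zeta\in(0,1)$, a polynomial-size semidefinite program (SDP) does strictly better (Theorem 3). At $\zeta=0.3$ it achieves $0.934$. Improving the additive bound by a constant factor, however, is NP-hard under the Small-Set Expansion Hypothesis (Proposition 1).

Section 2 reviews the literature, and Section 3 defines the model. Sections 4–6 present the three contributions, and Section 7 concludes. The proofs are in the e-companion that follows the references.

## 2. Literature Review

The first related stream approximates robust problems. Gorissen and den Hertog (2013) and Ardestani-Jaafari and Delage (2016) develop conservative approximations for sums of piecewise linear functions, and Shen et al. (2021) build on the latter. El Housni and Goyal (2021) show that affine policies match a conditional hardness bound, up to a constant factor, for covering problems with budgeted uncertainty. Bertsimas et al. (2016) prove a tight factor of $\Gamma+1$ for one linear model of network interdiction. Our threshold is exact and unconditional, and it applies to a whole class of formulations.

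The second stream bounds the size of linear programs through nonnegative rank (Yannakakis 1991). Chan et al. (2016) and Kothari et al. (2022) convert Sherali–Adams gaps for constraint satisfaction, such as those of Charikar et al. (2009), into size bounds. Ghosh and Tulsiani (2018) use this route to show that a basic relaxation is optimal among small linear programs, a conclusion similar in spirit to ours. These conversions place a hard instance on a vanishing fraction of the variables. That does not work directly here: an adversary whose budget is scaled to all the segments can lower every segment of the planted instance.

Brown-Cohen and Raghavendra (2020) avoid unused variables for random instances of predicates that support a pairwise uniform distribution. Kothari and Lin (2026) and Pelleriti and Pokutta (2026) obtain nearly exponential and exponential bounds for other problems. The latter two methods also bound SDPs, so by Theorem 3 they cannot reach the threshold $\rho(\zeta)$.

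The third stream supplies our tools. Building local distributions from Gaussians on graphs without short cycles is an idea of Charikar et al. (2009). Our rank bound combines hyperplane separation (see Rothvoß 2017), the rectangle decompositions of Göös et al. (2016, 2017), and hypercontractivity as used by Gavinsky et al. (2007). Our SDP rounding combines the conditioning method of Barak et al. (2011) and Raghavendra and Tan (2012) with the sign rounding of Goemans and Williamson (1995).

## 3. Model

### 3.1. Problem Definition

Let $\mathcal V$ be the set of viewer segments and $\mathcal W$ the set of spot-market campaigns. Segment $v$ has mean supply $\mu_v$ and maximum deviation $\hat s_v$. Campaign $w$ has budget $B_w\ge0$ and pays $e_{vw}\ge0$ per unit of segment $v$. We absorb the number of ad slots into $e_{vw}$ and set $e_{vw}=0$ if $w$ does not target $v$.

A plan $\boldsymbol p$ gives a share $p_{vw}\ge0$ of segment $v$ to campaign $w$, with $\sum_wp_{vw}\le1$. Guaranteed contracts may restrict the plan further. The feasible plans form a nonempty polytope $\mathcal P$, which is independent of $\boldsymbol B$ and common to ADP-1 and ADP-2.

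ASSUMPTION 1. *We have $1\le\Gamma\le|\mathcal V|$, and $0\le\hat s_v\le\zeta\mu_v$ for all $v$, where $\zeta\in(0,1)$.*

Write $A_w=\sum_ve_{vw}\mu_vp_{vw}$ and $d_{vw}=e_{vw}\hat s_vp_{vw}$. A *scenario* is a point of $\Xi=\{\boldsymbol\xi\in[0,1]^{\mathcal V}:\sum_v\xi_v\le\Gamma\}$, in which segment $v$ supplies $\mu_v-\hat s_v\xi_v$. The robust model is

$$\text{[ADP-1]}\quad Z_1=\max_{\boldsymbol p\in\mathcal P}\Pi(\boldsymbol p),\qquad \Pi(\boldsymbol p)=\min_{\boldsymbol\xi\in\Xi}\sum_w\min\Big\{A_w-\sum_vd_{vw}\xi_v,\ B_w\Big\}.$$

Equivalently, $\Pi(\boldsymbol p)$ is the minimum over $\boldsymbol\xi\in\Xi$ and $\boldsymbol y\in\{0,1\}^{\mathcal W}$ of

$$F(\boldsymbol\xi,\boldsymbol y)=\sum_w\Big[y_wA_w+(1-y_w)B_w-\sum_vd_{vw}y_w\xi_v\Big].\tag{1}$$

Shen et al. linearize the products and relax $\boldsymbol y$, which gives

$$\hat\Pi(\boldsymbol p)=\min_{\boldsymbol\xi\in\Xi,\ \boldsymbol y\in[0,1]^{\mathcal W}}\sum_w\Big[y_wA_w+(1-y_w)B_w-\sum_vd_{vw}\min\{y_w,\xi_v\}\Big].\tag{2}$$

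Dualizing (2) yields the linear program

$$\text{[ADP-2]}\quad Z_2=\max_{\boldsymbol p\in\mathcal P}\hat\Pi(\boldsymbol p).$$

Their error bound is $Z_1-Z_2\le\mathrm{EB}$, where $\mathrm{EB}$ is the sum of the $\lceil\Gamma\rceil$ largest values of $\hat s_v\max_we_{vw}$.

### 3.2. Linear Safe Approximations

A program that may depend arbitrarily on the instance can simply contain the answer, so some restriction is needed. We restrict only the dependence on the budgets. A *market* consists of all the data except $\boldsymbol B$.

DEFINITION 1. A *linear safe approximation of size $R$* for a market is a polyhedron $\mathcal Q$ in variables $(\boldsymbol p,\boldsymbol B,t,\boldsymbol u)$, described by $R$ inequalities and any number of equations, all of whose points satisfy $\boldsymbol p\in\mathcal P$, $\boldsymbol B\ge0$, and $t\le\Pi(\boldsymbol p)$. It *certifies* $t$ for $\boldsymbol p$ at $\boldsymbol B$ if $(\boldsymbol p,\boldsymbol B,t,\boldsymbol u)\in\mathcal Q$ for some $\boldsymbol u$. A *semidefinite safe approximation* may also use linear matrix inequalities, whose orders count toward its size.

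The publisher fixes $\boldsymbol B$ and maximizes $t$. The coefficients of $\mathcal Q$ may depend in any way on the targeting, bids, supplies, and $\Gamma$, and they need not be efficiently computable.

The definition covers ADP-2 and affine decision rules. It also covers the dual of any linear relaxation of (1) whose feasible region is independent of $(\boldsymbol p,\boldsymbol B)$, including every Sherali–Adams level. It does not cover procedures that select their constraints after seeing $\boldsymbol B$.

## 4. Performance Analysis of ADP-2

We first determine the ratio that other formulations have to beat.

THEOREM 1 **(Exact Ratio)**. *Under Assumption 1, every plan satisfies $\rho(\zeta)\Pi(\boldsymbol p)\le\hat\Pi(\boldsymbol p)\le\Pi(\boldsymbol p)$. Hence every optimal plan $\boldsymbol p^*$ of ADP-2 satisfies*

$$\Pi(\boldsymbol p^*)\ge Z_2\ge\rho(\zeta)Z_1.$$

*For every $\delta>0$, there is an instance with two campaigns and $Z_1>0$ in which every such plan has $\Pi(\boldsymbol p^*)\le(\rho(\zeta)+\delta)Z_1$.*

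REMARK 1. The relative loss $1-\rho(\zeta)=\zeta/4+O(\zeta^2)$ does not depend on $\Gamma$, the sell-through, or the concentration of supply. In the tight example, ADP-2 undervalues a reserve of impressions that would protect a high bidder's payment, and it sells the reserve to a low bidder.

## 5. Lower Bound for Linear Safe Approximations

The example in Theorem 1 is easy to repair: with two campaigns, one can enumerate $\boldsymbol y$ and obtain an exact linear program. Our main result shows that no small linear program repairs every instance.

THEOREM 2 **(Optimality of ADP-2)**. *Fix $\zeta\in(0,1)$ and $\delta>0$. There are constants $c,C>0$ such that, for every real $\Gamma\ge C$ and integer $n\ge C\Gamma$, some market with $n$ segments, uncertainty budget $\Gamma$, deviations $\hat s_v=\zeta\mu_v$, and at most $\Gamma^C$ campaigns has the following property.*

*For every linear safe approximation $\mathcal Q$ of size at most $\exp(\Gamma^c)$, there is a budget vector with $Z_1>0$ at which:*

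*(a) every value certified by $\mathcal Q$ is at most $(\rho(\zeta)+\delta)Z_1$;*

*(b) every plan for which $\mathcal Q$ certifies at least $Z_2$ has $\Pi(\boldsymbol p)\le(\rho(\zeta)+\delta)Z_1$.*

*The same statement holds, for another market, with $Z_1-(1-\delta)\mathrm{EB}$ in place of $(\rho(\zeta)+\delta)Z_1$.*

REMARK 2. Part (b) applies to every optimal plan of every strengthening of ADP-2 within the size bound. At a fixed risk level below $1/2$, Shen et al. choose $\Gamma=\Theta(\sqrt n)$. The theorem covers this choice, with a size bound of $\exp(n^{\Omega(1)})$. The result is asymptotic, and we have not optimized $c$ or $C$.

### 5.1. Local Scenarios

In the hard instances, the high bidders with positive budgets target the neighborhoods of an expander graph. Any real shortfall is spread almost evenly among them. Locally, however, the adversary appears able to lower nearly all of a campaign's segments or none of them. We now make this appearance precise.

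DEFINITION 2. A *local family of order $D$* on $\mathbb Z_q^N$ assigns a distribution of $z_J\in\mathbb Z_q^J$ to each $J\subseteq[N]$ with $|J|\le D$, consistently under taking marginals. It is *short-range* if there is a symmetric relation "near" on distinct indices such that:

- each index is near at most $N^{0.01}$ others;
- if $i\in J$ is near no member of $J$, then $z_i$ is uniform and independent of $z_{J\setminus\{i\}}$.

A function is *$D$-local* if it is a sum of functions of at most $D$ coordinates each. We write $\tilde{\mathbb E}f$ for its expectation under the family, computed term by term. Given $0<r<q$, define

$$S(z)=\{(i,j)\in[N]\times\mathbb Z_q:\ j-z_i\in\{0,\dots,r-1\}\}.$$

This set has exactly $rN$ elements for every $z$, which is how we respect the uncertainty budget.

LEMMA 1 **(Local Scenarios)**. *Fix an odd $q\ge3$, an integer $0<r<q$, and $\epsilon>0$. There are constants $\Delta\ge\epsilon^{-2}$ and $c_0\in(0,0.01]$, and an increasing sequence of integers $N$ whose consecutive ratios tend to one, with the following property. For each such $N$, there are a $\Delta$-regular graph $G$ on $[N]\times\mathbb Z_q$ and a short-range local family of order $\lfloor N^{c_0}\rfloor>\Delta$ such that:*

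*(i) the vertex neighborhoods of $G$ are distinct, and all adjacency eigenvalues but one have absolute value at most $2\sqrt\Delta$;*

*(ii) every neighborhood $U$ satisfies $\tilde{\mathbb E}\,\mathbf 1[U\subseteq S(z)]\ge r/q-\epsilon$.*

### 5.2. Rank Bound

A linear program could be tailored to one copy of $G$, so we consider all its relabelings. Let $\omega=(\pi,s)$ range over pairs of a permutation of $[N]$ and a vector in $\mathbb Z_q^N$. For $\sigma\in\mathbb Z_q^N$, define $z(\omega,\sigma)$ by $z_i=\sigma_{\pi(i)}+s_i$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

LEMMA 2 **(Rank Bound)**. *Fix $q\ge3$, let $N$ be sufficiently large in terms of $q$, and take a short-range local family of order $1\le D\le N^{0.01}$. For each $\omega$, let $f_\omega:\mathbb Z_q^N\to[0,1]$ be $D$-local with $\tilde{\mathbb E}f_\omega\le-\delta<0$. Then the matrix with entries $f_\omega(z(\omega,\sigma))$ has nonnegative rank at least $\delta N^{D/600}$.*

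The lemma adds no unused variables, so the uncertainty budget remains binding.

## 6. Beyond Linear Programming

The hard instances have a spectral certificate of high revenue, which an SDP can express. An improvement is in fact possible for all markets.

THEOREM 3 **(Semidefinite Improvement)**. *Let $\kappa=\pi/(4\pi+8)<0.153$. For each $\zeta\in(0,1)$ there is a number $\rho^+(\zeta)$ with*

$$\rho^+(\zeta)>\rho(\zeta)\quad\text{and}\quad\rho^+(\zeta)\ge1-\frac{\kappa\zeta}{1-\zeta}$$

*such that the following holds. For each $\delta\in(0,\rho^+(\zeta))$, every market satisfying Assumption 1 has a semidefinite safe approximation that certifies every $t<(\rho^+(\zeta)-\delta)\Pi(\boldsymbol p)$, for all $\boldsymbol p\in\mathcal P$ and $\boldsymbol B\ge0$. Apart from the description of $\mathcal P$, its size is $(|\mathcal V|+|\mathcal W|)^{O_{\zeta,\delta}(1)}$.*

The additive bound behaves differently. In a $d$-regular graph, the expansion of a vertex set $S$ is the number of edges leaving it divided by $d|S|$. The Small-Set Expansion Hypothesis (Raghavendra and Steurer 2010) states that for every $\eta>0$ there is an $x>0$ for which it is NP-hard to distinguish two cases in a regular graph on $M$ vertices:

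- some set of $xM$ vertices has expansion at most $\eta$;
- every set of $xM$ vertices has expansion at least $1-\eta$.

PROPOSITION 1 **(Additive Hardness)**. *Fix a rational $\zeta\in(0,1)$ and $\delta\in(0,1)$. Under this hypothesis, it is NP-hard to compute a number in $[Z_1-(1-\delta)\mathrm{EB},\,Z_1]$, even when $\hat s_v=\zeta\mu_v$ for all $v$.*

## 7. Conclusions

ADP-2 has the best worst-case ratio of any linear safe approximation of size $\exp(\Gamma^{o(1)})$. Stronger linear models may help on particular data, but in the worst case they lose the same fraction $1-\rho(\zeta)$ of the robust revenue. Semidefinite constraints recover part of this loss. Our SDP is too large for practical use, and we do not claim that its ratio is optimal. The best ratio attainable in polynomial time remains open.

---

# E-Companion

## EC.1. Proof of Theorem 1

For $x\in[0,1]$ and $b=1-\zeta x$, the arithmetic–geometric mean inequality gives

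$$\frac{\zeta x(1-x)}{1-\zeta x}=\frac{2-\zeta-b-(1-\zeta)/b}{\zeta}\le1-\rho(\zeta),\tag{EC.1}$$

with equality at $x^*=1/(1+\sqrt{1-\zeta})$.

**The guarantee.** Since (2) relaxes (1), we have $\hat\Pi\le\Pi$. Take a minimizer $(\boldsymbol\xi,\boldsymbol y)$ of (2) and a campaign $w$. Let $T$ be its term in (2) and $Y$ its revenue in scenario $\boldsymbol\xi$. It suffices to show that $T\ge\rho(\zeta)Y$.

This is clear if $A_w=0$, so scale to $A_w=1$ and write $y=y_w$. We have $B_w\ge Y$, $\sum_vd_{vw}\le\zeta$, and $\sum_vd_{vw}\xi_v\le1-Y$. Therefore

$$T\ge y+(1-y)Y-\min\{\zeta y,1-Y\}.$$

If $Y\le1-\zeta$, this is at least $Y$. Otherwise $Y=1-\zeta x$ with $x\in[0,1]$, and

$$T\ge Y-\zeta(\min\{x,y\}-xy)\ge Y-\zeta x(1-x)\ge\rho(\zeta)Y.$$

**Tightness.** For rational $x\in(0,1)$ and $0<\gamma\le1-x$, put

$$b=1-\zeta x,\qquad e_0=\frac{x(1-\zeta)+\gamma}{b}\le1,\qquad \Lambda_*=b-\zeta x(1-x),$$

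$$\Lambda(a)=(1-x)b+x(1-\zeta)a+e_0b(1-a)=\Lambda_*+\gamma(1-a).\tag{EC.2}$$

Note that $\Lambda(b)=b^2+e_0b(1-b)$.

Take $M$ segments with $\mu_v=1$ and $\hat s_v=\zeta$, where $\Gamma=xM$ is a positive integer. There are no guaranteed contracts. Campaign 1 bids $1$ on every segment and has budget $bM$. Campaign 0 bids $e_0$ on every segment and has budget $M$. Giving everything to campaign 1 shows that $Z_1\ge bM$.

Let $a$ be the average share that a plan gives to campaign 1. Substituting $\boldsymbol\xi\equiv x$, $y_1=x$, and $y_0=1$ in (2) gives $\hat\Pi\le M\Lambda(a)$. The plan with shares $b$ and $1-b$ in every segment has $A_w\le B_w$ for both campaigns, so it has $\hat\Pi=M\Lambda(b)$.

As $\Lambda$ is strictly decreasing, every optimal plan of ADP-2 has $a\le b$. In scenario $\boldsymbol\xi\equiv x$, it earns at most $M(ba+e_0b(1-a))\le M\Lambda(b)$. Finally, $\Lambda(b)/b\to\rho(\zeta)$ as $x\to x^*$ and $\gamma\to0$. ∎

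## EC.2. Proof of Lemma 1

We use the following theorem of Lubotzky et al. (1988). Let $\Delta-1$ and $P$ be primes congruent to $1$ modulo $4$, with $P$ sufficiently large and $\Delta-1$ a square modulo $P$. Then $\mathrm{PSL}_2(\mathbb F_P)$ has a $\Delta$-regular Cayley graph of girth at least $2\log_{\Delta-1}P$ in which all eigenvalues but one have absolute value at most $2\sqrt{\Delta-1}$.

**Step 1: The graph.** Fix such a $\Delta\ge\epsilon^{-2}$, and let $P$ range over the large primes congruent to $1$ modulo $4q(\Delta-1)$. Quadratic reciprocity gives the residue condition. Let $G$ be the Cayley graph and $N=P(P^2-1)/(2q)$. Consecutive values of $N$ have ratio tending to one, by the prime number theorem for arithmetic progressions. Property (i) holds because the girth exceeds four.

The diagonal subgroup is cyclic of order $(P-1)/2$, so it contains $\mathbb Z_q$. Multiplication on the side opposite to the generators is a free action of $\mathbb Z_q$ by automorphisms. Label the vertices by $[N]\times\mathbb Z_q$ so that this action shifts the second coordinate.

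Put $L=\lfloor(\log_\Delta N)/(100q)\rfloor$. The girth exceeds $qL$, and a ball of radius $L$ has at most $\Delta^{L+1}\le N^{0.01}$ vertices. Call distinct indices *near* if their orbits are within distance $L$. By symmetry, each index is near at most $N^{0.01}$ others.

Distinct vertices of one orbit are more than $L$ apart. Indeed, suppose that a path of length at most $L$ joins $v$ to $hv$ for a nontrivial shift $h$. Its translates under the powers of $h$ form a connected $h$-invariant graph with at most $qL$ edges, which must be a tree. An automorphism of a finite tree fixes a vertex or an edge. Thus $h^2$ fixes a vertex, which is impossible because the action is free and $q$ is odd.

**Step 2: A locally positive kernel.** Fix a small $\eta>0$ and put $\lambda=1-\eta$. Define $K(u,v)=\lambda^{\mathrm{dist}(u,v)}$ if the distance is at most $L$, and $K(u,v)=0$ otherwise. We claim that, for a small enough $c_0>0$ and $D=\lfloor N^{c_0}\rfloor$, the matrix $K+\eta I$ is positive semidefinite on every set $T$ of at most $qD$ vertices.

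Form a subgraph from $T$ and the shortest paths between its pairs at distance at most $L$. It has at most $m=(qD)^2L$ vertices. Since $L=\Theta(\log N)$, we can choose $c_0\le0.01$ so that $m^{2/L}\le\lambda^{-1/2}$ for large $N$.

Let $W_k$ be the symmetric matrix that counts nonbacktracking walks of length $k$ in this subgraph. By the girth bound, such a walk of length at most $L$ is determined by its endpoints. Hence $\sum_{k\le L}\lambda^kW_k$ agrees with $K$ on $T$. For $k>L$, cutting a walk into pieces shows that the row sums of $W_k$ are at most $m^{\lceil k/L\rceil}\le\lambda^{-k/2}$. Thus $W(\theta)=\sum_{k\ge0}\theta^kW_k$ converges uniformly on $[0,\lambda]$, and for large $N$,

$$\Big\|\sum_{k>L}\lambda^kW_k\Big\|\le\sum_{k>L}\lambda^{k/2}\le\eta.$$

Let $E$ be the diagonal matrix of degrees in the subgraph. Extending a walk by one step gives $W_1^2=W_2+E$ and $W_kW_1=W_{k+1}+W_{k-1}(E-I)$ for $k\ge2$. These recurrences yield the classical identity

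$$W(\theta)\big(I-\theta W_1+\theta^2(E-I)\big)=(1-\theta^2)I.$$

So $W(\theta)$ is symmetric, continuous, and nonsingular on $[0,\lambda]$. As $W(0)=I$, the matrix $W(\lambda)$ is positive definite. The claim follows.

**Step 3: The family.** For $|J|\le D$, draw a centered Gaussian vector $g$ on $J\times\mathbb Z_q$ with covariance $(K+\eta I)/(1+\eta)$, and set $z_i=\arg\max_jg(i,j)$. These distributions are consistent. Within an orbit, the Gaussians are independent and standard, so $z_i$ is uniform. If $i$ is near no member of $J$, its Gaussians are uncorrelated with the others and hence independent of them. The family is therefore short-range.

Consider an edge between $(i,j)$ and $(i',j')$. Its shifts are also edges. Hence the standard Gaussian vectors $(g(i,j+h))_{h\in\mathbb Z_q}$ and $(g(i',j'+h))_{h\in\mathbb Z_q}$ have expected squared distance at most $4q\eta$. The gap between the two largest entries of the first vector is almost surely positive, and its law depends only on $q$. For $\eta$ small in terms of $q,\Delta,\epsilon$, the two vectors therefore have the same maximizer with probability at least $1-\epsilon/\Delta$.

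In that event $j-z_i=j'-z_{i'}$, so both endpoints lie in $S(z)$ or neither does. Each vertex lies in $S(z)$ with probability $r/q$. A union bound over its $\Delta$ edges proves (ii). ∎

## EC.3. Proof of Lemma 2

All norms and measures are taken under uniform probability distributions, and $m(\cdot)$ denotes measure. Let $\chi_\alpha$, for $\alpha\in\mathbb Z_q^N$, be the characters, and let $|\alpha|$ be the size of the support of $\alpha$. If $f$ is a combination of characters with $|\alpha|\le k$ and $\ell\ge2$, hypercontractivity (O'Donnell 2014, Theorem 10.21) gives

$$\|f\|_\ell\le(q\ell)^{k/2}\|f\|_2.\tag{EC.3}$$

The complex case follows from the real one because $\|f\|_\ell^2\le\|\mathrm{Re}f\|_\ell^2+\|\mathrm{Im}f\|_\ell^2$.

Define the real function

$$H(z)=\sum_{|\alpha|\le D}\tilde{\mathbb E}[\chi_{-\alpha}]\,\chi_\alpha(z).$$

Then $\mathbb E[Hf]=\tilde{\mathbb E}f$ for every $D$-local $f$. We will show that every set $X$ of rows and $Y$ of columns satisfies

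$$\mathbb E_{\omega,\sigma}\big[H(z(\omega,\sigma))\mathbf 1_X(\omega)\mathbf 1_Y(\sigma)\big]\ge-N^{-D/600}.\tag{EC.4}$$

This implies the lemma. Suppose the matrix is a sum of $R$ nonnegative rank-one matrices. Each has entries at most one, so it can be written as $u(\omega)v(\sigma)$ with $u,v\in[0,1]$. Thresholding $u$ and $v$ at independent uniform levels expresses it as an average of indicators $\mathbf 1_X\mathbf 1_Y$. Since $z(\omega,\sigma)$ is uniform for each fixed $\omega$, we obtain $-\delta\ge\mathbb E_\omega\tilde{\mathbb E}f_\omega\ge-RN^{-D/600}$.

**Step 1: Counting supports.** For $|I|\le D$, call $J\subseteq[N]\setminus I$ *$I$-admissible* if each of its members is near a member of $I\cup J$. For $k\le D$,

$$\#\{I\text{-admissible sets of size }k\}\le(4N^{0.52})^k.\tag{EC.5}$$

To see this, choose a root in each component of the nearness graph on $I\cup J$ that misses $I$. There are at most $k/2$ roots. List $J$ so that every other member is near an earlier member or a member of $I$. There are at most $2^k$ choices for the positions of the roots, $N$ choices for each root, and $2DN^{0.01}\le2N^{0.02}$ choices for each other member.

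By the short-range property, $\tilde{\mathbb E}\chi_{-\alpha}=0$ unless the support of $\alpha$ is $\emptyset$-admissible. Thus $\|H\|_2^2\le2(4qN^{0.52})^D$, and (EC.3) gives

$$\|H\|_{10}\le N^{0.27D}.\tag{EC.6}$$

**Step 2: Decomposing $X\times Y$.** Write $\omega_i=(\pi(i),s_i)$ and $\tau=N^{-0.36D}$. Repeat the following while the remaining part of $X$ has measure at least $\tau$. Choose an inclusion-maximal set $I$, possibly empty, for which some value of $\omega_I$ has conditional probability at least $N^{-0.6|I|}$ in the remaining part. Remove the set $X'$ of remaining rows with that value.

Fixing $\omega_I$ leaves measure at most $q^{-|I|}(N-|I|)!/N!\le(3/(qN))^{|I|}$. Hence

$$\tau N^{-0.6|I|}\le m(X')\le N^{-|I|}.$$

It follows that $|I|\le0.9D$ and $m(X')\ge N^{-D}$. By maximality, if $J$ is disjoint from $I$, each value of $\omega_J$ has probability at most $N^{-0.6|J|}$ in $X'$. For $|J|=k\le D$ and any set $J'$, this gives

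$$\mathbb P_{X'}[\pi(J)=J']\le k!\,q^kN^{-0.6k}\le(qN^{-0.59})^k.\tag{EC.7}$$

For each $X'$, split $Y$ according to the value of $\sigma_{\pi(I)}$, and discard the parts of measure below $\tau q^{-D}$. Each retained part $Y'$ has $m(Y')\ge N^{-D}$, and $z_I$ is constant on $X'\times Y'$.

The discarded pairs and the leftover rows have total measure at most $2\tau$. By Hölder's inequality and (EC.6), their contribution to (EC.4) has absolute value at most

$$N^{0.27D}(2\tau)^{0.9}\le2N^{-0.054D}.\tag{EC.8}$$

**Step 3: Cancellation on a retained piece.** Let $1\le k\le D$. Let $c_\beta$ be coefficients of modulus at most one that vanish unless $\beta$ has an $I$-admissible support of size $k$. We claim that

$$\Big|\mathbb E_{X'\times Y'}\sum_\beta c_\beta\chi_\beta(z)\Big|\le N^{-k/50}.\tag{EC.9}$$

Put $\ell=D\log_2N$, so that $m(X')^{-1/\ell}$ and $m(Y')^{-1/\ell}$ are at most $2$. For a nonempty $A\subseteq\mathbb Z_q^N$ and $f$ as in (EC.3), Hölder's inequality gives

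$$|\mathbb E_Af|\le m(A)^{-1/\ell}(q\ell)^{k/2}\|f\|_2.\tag{EC.10}$$

Let $w(J')$ be the sum of $|\mathbb E_{Y'}\chi_\alpha|^2$ over all $\alpha$ with support $J'$. Applying (EC.10) to $A=Y'$ and $f=\sum_{|\alpha|=k}\overline{\mathbb E_{Y'}\chi_\alpha}\,\chi_\alpha$ yields

$$\sum_{|J'|=k}w(J')\le4(q\ell)^k.$$

Now define $\psi_\pi(s)=\sum_\beta c_\beta\chi_\beta(s)\,\mathbb E_{\sigma\in Y'}\chi_\beta(\sigma\circ\pi)$. By Parseval's identity, $\|\psi_\pi\|_2^2\le\sum_Jw(\pi(J))$, where $J$ ranges over the $I$-admissible sets of size $k$. From (EC.5) and (EC.7),

$$\mathbb E_{X'}\|\psi_\pi\|_2^2\le4(4q^2\ell N^{-0.07})^k.$$

Let $m_\pi$ be the measure of the slice $\{s:(\pi,s)\in X'\}$. Under $X'$, a permutation $\pi$ has probability $m_\pi/(N!\,m(X'))$. Thus $\mathbb E_{X'}m_\pi^{-1}\le m(X')^{-1}$, and Jensen's inequality gives $\mathbb E_{X'}m_\pi^{-2/\ell}\le4$.

Apply (EC.10) to $\psi_\pi$ on each slice, and then apply Cauchy–Schwarz over $\pi$. The left side of (EC.9) is at most

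$$(q\ell)^{k/2}\,\mathbb E_{X'}\big[m_\pi^{-1/\ell}\|\psi_\pi\|_2\big]\le4\big(4q^3\ell^2N^{-0.07}\big)^{k/2}.$$

Since $\ell^2\le N^{0.02}(\log_2N)^2$, this proves (EC.9) for large $N$.

**Step 4: Positivity.** On $X'\times Y'$, substitute the constant value $z_I=a$ into $H$. This gives $H=\sum_\beta h_\beta\chi_\beta$, where $\beta$ has an $I$-admissible support of size at most $D$. Every coefficient satisfies $|h_\beta|\le q^D$.

If $|\beta|\le D/10$, then $|I|+|\beta|\le D$, so all characters on $I$ contribute to $h_\beta$. Summing them gives

$$h_\beta=q^{|I|}\,\tilde{\mathbb E}\big[\mathbf 1[z_I=a]\chi_{-\beta}\big].$$

This is an expectation under one distribution of the family, so $|h_\beta|\le h_0$. Applying (EC.9) to each support size,

$$\mathbb E_{X'\times Y'}H\ge h_0\Big(1-\sum_{k\ge1}N^{-k/50}\Big)-q^D\sum_{k>D/10}N^{-k/50}\ge-2q^DN^{-D/500}.$$

The retained pieces are disjoint. Weighting them by their measures and including (EC.8) proves (EC.4) for large $N$. ∎

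## EC.4. Proof of Theorem 2

Fix $x=r/q\in(0,1)$ with $q$ odd, and fix $0<\gamma\le1-x$. Put $\epsilon=\gamma^2$, and define $b,e_0,\Lambda_*,\Lambda$ as in Section EC.1. For every large $\Gamma$, Lemma 1 provides a graph $G$ on $M=qN$ vertices with

$$xM\le\Gamma\le(x+\epsilon)M.$$

**Step 1: The market.** All segments have $\mu_v=1$ and $\hat s_v=\zeta$, and there are no guaranteed contracts. Identify $M$ of the segments with $[N]\times\mathbb Z_q$. The others are not targeted. For each $\Delta$-subset $U$ of these $M$ segments, a campaign $U$ bids $1$ on its members. One further campaign, numbered 0, bids $e_0$ on all $M$ segments.

For $\omega=(\pi,s)$, place vertex $(i,j)$ of $G$ at segment $(\pi(i),j-s_i)$. This segment lies in $S(\sigma)$ exactly when $(i,j)\in S(z(\omega,\sigma))$. Call the images of the $M$ neighborhoods *active*. The budget vector $\boldsymbol B^\omega$ gives $b$ to each active campaign, $M$ to campaign 0, and zero to the rest.

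**Step 2: The benchmarks.** Each of the $M$ segments belongs to $\Delta$ active campaigns. Give each of them a share $1/\Delta$. In scenario $\boldsymbol\xi$, an active campaign $U$ pays $b-\zeta(\bar\xi_U-x)^+$, where $\bar\xi_U$ is the average of $\boldsymbol\xi$ on $U$.

Over the $M$ segments, $\boldsymbol\xi$ has mean at most $x+\epsilon$ and standard deviation at most $1/2$. By Lemma 1(i), the values $\bar\xi_U$ have the same mean and standard deviation at most $1/\sqrt\Delta\le\epsilon$. Therefore

$$Z_1\ge M(b-2\epsilon).\tag{EC.11}$$

Next use shares $b/\Delta$ for the active campaigns and $1-b$ for campaign 0. Then $A_w\le B_w$ for all $w$, so $\boldsymbol y\equiv1$ is optimal in (2). This gives

$$Z_2\ge(b+e_0(1-b))(M-\zeta\Gamma)\ge M(\Lambda(b)-\epsilon).\tag{EC.12}$$

**Step 3: What a small program can certify.** For a plan $\boldsymbol p$, let $a(\boldsymbol p)=\sum_UA_U/M\in[0,1]$, where the sum includes inactive campaigns. Let $\mathcal Q$ have size $R\le\exp(\Gamma^{c_0/2})$. We claim that there is an $\omega$ for which every pair certified at $\boldsymbol B^\omega$ satisfies

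$$t\le M\big(\Lambda(a(\boldsymbol p))+2\epsilon\big).\tag{EC.13}$$

Suppose not. For each $\omega$, choose a point $(\boldsymbol p^\omega,\boldsymbol B^\omega,t^\omega,\boldsymbol u^\omega)\in\mathcal Q$ that violates (EC.13). For $\sigma\in\mathbb Z_q^N$, define the linear function

$$\Phi_\sigma(\boldsymbol p,\boldsymbol B)=(1-\zeta)\sum_{U\subseteq S(\sigma)}A_U+\sum_{U\not\subseteq S(\sigma)}B_U+e_0\sum_{v\in[N]\times\mathbb Z_q}p_{v0}\big(1-\zeta\mathbf 1[v\in S(\sigma)]\big).$$

Since $|S(\sigma)|=xM\le\Gamma$, this is (1) evaluated at a feasible $(\boldsymbol\xi,\boldsymbol y)$. Hence $\Phi_\sigma-t\ge0$ on $\mathcal Q$. By Farkas' lemma, on $\mathcal Q$ this function equals a nonnegative constant plus a nonnegative combination of the $R$ slacks, with coefficients depending only on $\sigma$. Thus the matrix with entries

$$\frac{\Phi_\sigma(\boldsymbol p^\omega,\boldsymbol B^\omega)-t^\omega}{2M}$$

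has nonnegative rank at most $R+1$. Its entries lie in $[0,1]$, because $t^\omega>0$ and $\Phi_\sigma(\boldsymbol p^\omega,\boldsymbol B^\omega)\le2M$.

For fixed $\omega$, the entry is a $\Delta$-local function $f_\omega$ of $z(\omega,\sigma)$. Under the local family, each segment lies in $S$ with probability $x$. Every $U$ is therefore contained in $S$ with probability at most $x$. By Lemma 1(ii), this probability is at least $x-\epsilon$ if $U$ is active. With $a=a(\boldsymbol p^\omega)$, we obtain

$$\tilde{\mathbb E}\Phi/M\le x(1-\zeta)a+(1-x+\epsilon)b+e_0b(1-a)\le\Lambda(a)+\epsilon.$$

Hence $\tilde{\mathbb E}f_\omega\le-\epsilon/2$. Lemma 2 gives $R+1\ge(\epsilon/2)N^{\lfloor N^{c_0}\rfloor/600}$. As $N=\Theta(\Gamma)$, this is a contradiction for large $\Gamma$, and the claim is proved.

**Step 4: Values and plans.** Fix $\omega$ as in the claim. By (EC.2) and (EC.13), every certified value is at most $M(\Lambda_*+4\gamma)$.

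Suppose that $\mathcal Q$ certifies at least $Z_2$ for $\boldsymbol p$, and let $a=a(\boldsymbol p)$. By (EC.12) and (EC.13), $\gamma(a-b)=\Lambda(b)-\Lambda(a)\le3\gamma^2$, so $a\le b+3\gamma$. The scenario with $\xi_v=x$ on all $M$ segments gives

$$\Pi(\boldsymbol p)\le M\big(ba+e_0b(1-a)\big)\le M(\Lambda(b)+3\gamma)\le M(\Lambda_*+4\gamma).$$

The second inequality holds because $ba+e_0b(1-a)$ has slope in $[0,1]$ and equals $\Lambda(b)$ at $a=b$.

**Step 5: Parameters.** For the ratio, take $x$ close to $x^*$ and then $\gamma$ small. By (EC.1) and (EC.11), we have $Z_1>0$ and $M(\Lambda_*+4\gamma)\le(\rho(\zeta)+\delta)Z_1$.

For the additive statement, note that $\mathrm{EB}\le\zeta(\Gamma+1)$ and, for small $\gamma$,

$$Z_1-M(\Lambda_*+4\gamma)\ge\frac{\zeta x(1-x)-6\gamma}{x+\gamma^2}\,\Gamma.$$

This is at least $(1-\delta)\mathrm{EB}$ if we take $x=1/q$ small, then $\gamma$ small, and then $\Gamma$ large.

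In both cases set $c=c_0/2$. The market uses $M\le\Gamma/x$ targeted segments and $\binom M\Delta+1$ campaigns, so a large enough $C$ meets the remaining requirements. ∎

## EC.5. Proof of Theorem 3

Let $h(c)=c-2c^2/\pi$, and define

$$\rho^+(\zeta)=1-\max_{0\le u\le x\le1}\frac{\zeta\min\{u(1-x),\ h(u(1-u)),\ \kappa\}}{1-\zeta x}.$$

Clearly $\rho^+\ge1-\kappa\zeta/(1-\zeta)$. For $0<x<1$, the minimum is strictly below $x(1-x)$: use the first entry if $u<x$ and the second if $u=x$. For $x\in\{0,1\}$ it is zero. Compactness and (EC.1) give $\rho^+>\rho$.

We may assume that $\Gamma$ is an integer. Otherwise, by concavity and monotonicity of revenue, $\Pi$ is the minimum of the corresponding functions for $|\mathcal V|$ markets. In each, one segment has the fixed supply $\mu_v-(\Gamma-\lfloor\Gamma\rfloor)\hat s_v$ and the uncertainty budget is $\lfloor\Gamma\rfloor$. We then impose all their certificates together. For integer $\Gamma$, the minimum of (1) is attained at a binary $\boldsymbol\xi$.

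**Step 1: The program.** Fix a small $\eta>0$ and put $k=\lceil\eta^{-3}\rceil$. Work in the space of functions of binary $(\boldsymbol\xi,\boldsymbol y)$ of degree at most $k+2$. A *conjunction* is the indicator that specified variables take specified values. Let $\mathcal K$ be the convex cone generated by:

- the conjunctions on at most $k+2$ variables;
- the functions $\chi l^2$ and $\chi\cdot(\Gamma-\sum_v\xi_v)$, where $\chi$ is a conjunction on at most $k$ variables and $l$ is affine.

We certify $t$ if $F-t\in\mathcal K$. This condition is safe. Since $F$ is linear in $(\boldsymbol p,\boldsymbol B)$, it is an SDP of the stated size.

Suppose that $F-t\notin\mathcal K$. Separation gives a nonzero linear functional $\tilde{\mathbb E}$ that is nonnegative on $\mathcal K$ and has $\tilde{\mathbb E}(F-t)\le0$. Its value on each monomial lies between $0$ and $\tilde{\mathbb E}1$, so we can normalize to $\tilde{\mathbb E}1=1$. It remains to show that $\tilde{\mathbb E}F\ge(\rho^+-\delta)\Pi$.

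**Step 2: Conditioning.** For a conjunction $\chi$ on at most $k$ variables with $\tilde{\mathbb E}\chi>0$, define $\tilde{\mathbb E}_\chi f=\tilde{\mathbb E}[\chi f]/\tilde{\mathbb E}\chi$ for quadratic $f$. This functional gives a probability distribution on each pair of variables. Its means $m_i$ satisfy $\sum_{v\in\mathcal V}m_v\le\Gamma$, and its covariance matrix $(C_{ij})$ is positive semidefinite.

Call $\chi$ *good* if $\sum_{v,v'\in\mathcal V}C_{vv'}^2\le\eta^2\Gamma^2$. If $\chi$ is not good, then because $\sum_vC_{vv}\le\Gamma$, some $v$ has $C_{vv}>0$ and $\sum_{v'}C_{vv'}^2/C_{vv}>\eta^2\Gamma$. This quotient is exactly the expected increase in $\sum_{v'}m_{v'}^2$ from conditioning on $\xi_v$.

Starting from $\chi=1$, branch on such variables until a good conjunction or depth $k$ is reached. Give each leaf the probability $\tilde{\mathbb E}\chi$. The quantity $\sum_vm_v^2$ stays in $[0,\Gamma]$, so the expected depth is at most $\eta^{-2}$. The good leaves therefore have probability at least $1-\eta$. At every leaf $\tilde{\mathbb E}_\chi F\ge0$, because $F$ is a nonnegative combination of conjunctions on at most two variables.

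**Step 3: Rounding a good leaf.** Let $a_i=\min\{m_i,1-m_i\}$. Let $(r_{ij})$ be the correlation matrix, with unit diagonal and with constant variables treated as uncorrelated with the others. The matrix $(r_{ij}^2)$ is positive semidefinite by the Schur product theorem. Draw a centered Gaussian vector $g$ with this covariance, and put

$$X_i=m_i+a_i\,\mathrm{sign}(g_i)\in[0,1].$$

Then $X$ has means $m_i$ and covariances $C'_{ij}=(2/\pi)a_ia_j\arcsin(r_{ij}^2)$.

Put $\theta=|r_{ij}|\sqrt{a_ia_j}$. We have $|C_{ij}|=\theta\sqrt{(1-a_i)(1-a_j)}$, so $\theta/2\le|C_{ij}|\le\theta(1-\theta)$. Also $2\theta^2/\pi\le C'_{ij}\le\theta^2$. It follows that

$$\tfrac2\pi C_{ij}^2\le C'_{ij}\le4C_{ij}^2,\qquad C_{ij}-C'_{ij}\le\theta-(1+\tfrac2\pi)\theta^2\le\kappa.\tag{EC.14}$$

Fix a campaign $w$. Let $T$ be the value of its term in (1) under $\tilde{\mathbb E}_\chi$, and let $Y$ be its expected revenue when $\xi_v=X_v$. We claim that $T\ge\rho^+Y$.

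As in Section EC.1, this is immediate if $A_w=0$ or $Y\le(1-\zeta)A_w$. Otherwise scale to $A_w=1$ and write $Y=1-\zeta x$. Put $\lambda_v=d_{vw}/\zeta$, $u=\sum_v\lambda_vm_v$, and $y=m_w$. Then $\sum_v\lambda_v\le1$, and $Y\le1-\zeta u$ gives $u\le x$. Since $B_w\ge Y$,

$$Y-T\le\zeta(\min\{y,u\}-xy)\le\zeta u(1-x).$$

The campaign's revenue is also at most its term in (1) evaluated at $X$. Taking expectations gives

$$Y-T\le\zeta\sum_v\lambda_v(C_{vw}-C'_{vw}).$$

By (EC.14), this is at most $\zeta\kappa$. By (EC.14) and Cauchy–Schwarz, it is also at most $\zeta h(\bar C)$, where

$$\bar C=\sum_v\lambda_vC_{vw}\le\min\{y,u\}-yu\le u(1-u).$$

As $h$ is increasing on $(-\infty,1/4]$, the three bounds prove the claim.

**Step 4: Restoring the uncertainty budget.** Let $\vartheta=\Gamma/\max\{\Gamma,\sum_vX_v\}$, so that $(\vartheta X_v)_v\in\Xi$. At a good leaf, $\sum_vX_v$ has mean at most $\Gamma$ and, by (EC.14), variance at most $4\eta^2\Gamma^2$. Hence $\mathbb E(1-\vartheta)\le2\eta$.

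Replacing $X$ by $\vartheta X$ multiplies each supply, and hence the revenue, by at most $1+(1-\vartheta)\zeta/(1-\zeta)$. The expected total revenue at $X$ is therefore at least $(1-2\eta\zeta/(1-\zeta))\Pi$. Averaging over the leaves, for small $\eta$ we obtain

$$\tilde{\mathbb E}F\ge(1-\eta)\Big(1-\frac{2\eta\zeta}{1-\zeta}\Big)\rho^+\Pi\ge(\rho^+-\delta)\Pi.\qquad∎$$

## EC.6. Proof of Proposition 1

Choose an integer $k\ge4$ such that $\tau=1/k$ satisfies $3\tau<\delta\zeta$, and apply the hypothesis with $\eta=\tau^3$. Given a $d$-regular graph on $M$ vertices, make each vertex a segment with $\mu_v=1$ and $\hat s_v=\zeta$. Put $\Gamma=xM$, which we may assume is at least $2$.

For each vertex $u$ and each sequence of $k^2$ neighbors of $u$, create a campaign that bids $1$ on the members of the sequence and has budget $(1-\zeta\tau)d^{-k^2}$. There are no guaranteed contracts. The total budget is $T=M(1-\zeta\tau)$, and $\mathrm{EB}=\zeta\Gamma$.

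Suppose that a set $S$ of size $\Gamma$ has expansion at most $\eta$. By a union bound, the campaigns that target only segments in $S$ have total budget at least $\Gamma(1-k^2\eta)(1-\zeta\tau)\ge\Gamma(1-2\tau)$. In scenario $\mathbf 1_S$, they pay at most $(1-\zeta)\Gamma$ under any plan. Thus

$$Z_1\le T-(\zeta-2\tau)\Gamma.$$

Suppose instead that every set of size $\Gamma$ has expansion at least $1-\eta$. Give each campaign a share $d^{-k^2}/k^2$ of a segment for each occurrence in its sequence. This plan is feasible by regularity. A worst scenario has the form $\mathbf 1_S$ with $|S|=\Gamma$.

Let $f_u$ be the fraction of the neighbors of $u$ that lie in $S$, so that $\sum_uf_u=\Gamma$. Let $S'$ consist of the $\Gamma$ vertices with the largest $f_u$, and let $\theta$ be their average value. Every other vertex has $f_u\le\theta$, so $\sum_uf_u^2\le2\theta\Gamma$.

The set $S\cup S'$ contains at least $\theta\Gamma d$ ordered adjacent pairs. A random $\Gamma$-subset of it retains each pair with probability at least $1/6$, and every such subset contains at most $\eta\Gamma d$ pairs. Hence $\theta\le6\eta$.

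Let $\hat f_u$ be the fraction of a uniformly random sequence at $u$ that lies in $S$. The revenue falls short of $T$ by

$$\zeta\sum_u\mathbb E(\hat f_u-\tau)^+\le\frac1{4\tau}\sum_u\mathbb E\hat f_u^2\le\frac1{4\tau}\sum_u(f_u^2+\tau^2f_u)\le\frac{12\tau^3+\tau^2}{4\tau}\Gamma\le\tau\Gamma.$$

Thus $Z_1\ge T-\tau\Gamma$. The bounds in the two cases differ by $(\zeta-3\tau)\Gamma>(1-\delta)\mathrm{EB}$, so a number in the stated interval distinguishes them. ∎
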